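\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asu}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ee}{\mathfrak e}
\newcommand{\cont}{\hat c^{\,\mathrm{Cont}}_\tau}

\title{Adaptive Debiasing and Minimax Rate Exponents for Spot Volatility\\ under Mixtures of Stable-Like Jumps}
\author{Claude}
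\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jumps of infinite variation bias kernel estimators of spot volatility, and existing corrections are designed for a fixed number of jump activity indices. We determine how much of this bias can be removed when the number of indices is unrestricted. We consider a noiselessly observed It\^o semimartingale whose small jumps consist of an arbitrary mixture of stable-like components with indices at most $Y\in(1,2)$, plus an unstructured remainder of activity $r\le Y$. The volatility and the jump intensities are bounded, stochastic and $1/2$-H\"older in mean square, and the time-averaged intensities are bounded below. Up to factors $n^{o(1)}$, we identify the minimax rate for every $(Y,r)$. For $r\le Y/2$ it is $n^{-1/4}\vee n^{-\sqrt{1-Y/2}}$, so the critical index is $15/8$. The rate is attained by an explicit estimator, built from a regularized Hankel matrix of truncated variations, which uses only upper bounds for $Y$ and $r$. Below the critical index it is first-order equivalent to the kernel estimator computed without jumps. If the number of indices is bounded and $r<3/2$, the equivalence holds for every $Y<2$. In particular, the restriction $Y<20/11$ of Boniece, Figueroa-L\'opez and Zhou can be removed in their model.

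\medskip\noindent\textbf{Keywords:} high-frequency data, spot volatility, infinite variation jumps, minimax rates, extrapolation.
\end{abstract}

\section{Introduction}

Many procedures in high-frequency econometrics start from an estimate of the spot variance $c_\tau=\sigma_\tau^2$ of a log-price $X$ at a given time $\tau$. Suppose that $X$ is sampled at the times $t_i=i\Delta_n$, where $\Delta_n=1/n$. If its Brownian part $X^c=\int_0^\cdot\sigma_s\,dW_s$ could be observed, one would use the kernel estimator
\begin{equation}\label{cont}
\cont:=\frac{\sum_{i=1}^nK\big((t_{i-1}-\tau)/b_n\big)\,(X^c_{t_i}-X^c_{t_{i-1}})^2}{\Delta_n\sum_{i=1}^nK\big((t_{i-1}-\tau)/b_n\big)},
\qquad b_n=\theta\sqrt{\Delta_n}.
\end{equation}
When $c$ is an It\^o semimartingale, this estimator satisfies a central limit theorem (CLT) with error of order $n^{-1/4}$ \cite{JP,FW}. It is the natural benchmark for estimators that have to cope with jumps.

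Large jumps are easily handled by discarding the increments that exceed a threshold $v_n$ \cite{Mancini}. The jumps below the threshold leave a bias of order $v_n^{2-Y}$, where $Y$ is the jump activity index. As $v_n$ must be larger than $\sqrt{\Delta_n}$, this bias dominates $n^{-1/4}$ once $Y>3/2$, and such values are often reported for liquid stocks \cite{AJ09}. Without further assumptions the loss cannot be avoided. Jacod and Reiss \cite{JR} proved that, for $Y>1$, the error cannot be uniformly of smaller order than $(n\log n)^{-(2-Y)/2}$, even for constant volatility. See \cite{YLiu} for a recent refinement, and for minimax rates for the volatility of volatility and the leverage effect over similar classes.

Faster rates become possible when the small jumps are stable-like, because the bias is then a power of the tuning parameter and can be extrapolated away. For integrated volatility this was done by Jacod and Todorov \cite{JT14} with characteristic functions, and in \cite{AG,BFH} with truncated variations. A fixed finite number of indices is treated in \cite{JT16} and, for L\'evy processes, in \cite{Mies}. For spot volatility, \cite{LLL} obtained a CLT for symmetric stable jumps of any index, at a suboptimal rate, and \cite{LL} considered finitely many indices together with microstructure noise. Most recently, Boniece, Figueroa-L\'opez and Zhou \cite{BFZ} recovered the CLT of \eqref{cont}, with the same rate and variance, for possibly asymmetric jumps with a single index $Y<20/11$. They use up to two debiasing steps, depending on $Y$, and they note that they do not expect $20/11$ to be the true boundary.

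There is a wide gap between these two bodies of work. The lower bound of \cite{JR} uses no structure at all. The debiasing methods assume that the relevant part of the L\'evy density has a fixed, finite number of terms, which is hard to verify since the successive indices are poorly identified \cite{AJ12}. This suggests the following question: \textit{if the small jumps are only known to be a superposition of stable-like components, how far can debiasing go?}

In this work we answer the question for L\'evy densities of the form $\int a_t^\pm(\alpha)|x|^{-1-\alpha}\,\Pi(d\alpha)$, plus an unstructured remainder of activity $r\le Y$. Here $\Pi$ is an arbitrary unknown measure on $[0,Y]$, and the random intensities $a_t^\pm$ have the same time regularity as the volatility (Assumption~\ref{A1}). We show that, up to factors $n^{o(1)}$, the minimax rate is
\begin{equation}\label{rho}
n^{-1/4}\vee n^{-\rho(Y,r)/2},\qquad \rho(Y,r):=\sqrt{(2-Y)(2+Y-2\bar r)},\qquad \bar r:=r\vee\frac Y2 .
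\end{equation}
For $r=Y$ the second exponent is that of \cite{JR}, namely $1-Y/2$. For $r\le Y/2$ it is the square root of that number, and the critical index moves from $3/2$ to $15/8$. The barrier at $15/8$ is not an artifact of uniformity. Beyond it, every sequence of estimators fails to be $n^{1/4}$-consistent at a generic fixed L\'evy process of the class (Theorem~\ref{generic}).

The rate \eqref{rho} is attained by an explicit estimator that adapts to $\Pi$. It requires neither the number of indices nor their values. Whenever $\rho(Y,r)>1/2$, it differs from \eqref{cont} by $o_P(n^{-1/4})$. If $\Pi$ happens to have a bounded number of support points and $r<3/2$, the same is true for every $Y<2$. In the model of \cite{BFZ} we obtain one estimator that satisfies the jump-free CLT whatever the value of $Y$ (Corollary~\ref{cor}). Table~\ref{tab} summarizes the main cases.

\begin{table}[htbp]
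\centering
\caption{Minimax rates $n^{-e+o(1)}$ under Assumption~\ref{A1}, for $1<Y<2$. The last column gives the range in which our estimator is shown to be first-order equivalent to \eqref{cont}. See Theorems~\ref{main} and~\ref{minimax} and Remark~\ref{sharp}.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Stable-like part & Remainder & Exponent $e$ & Equivalence\\
\midrule
Any mixture & $r=Y$ (no structure) & $\frac14\wedge(1-Y/2)$ & $Y<3/2$\\[2pt]
Any mixture & $r=1$ (finite variation) & $\frac14\wedge\frac12\sqrt{Y(2-Y)}$ & $Y<1+\sqrt3/2$\\[2pt]
Any mixture & $r\le Y/2$ & $\frac14\wedge\sqrt{1-Y/2}$ & $Y<15/8$\\[2pt]
At most $M$ indices & $r<3/2$ & $\frac14$ & $Y<2$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Cancellation across sampling frequencies was introduced by Bull \cite{Bull} to estimate the activity index, and smoothly truncated variations appear in \cite{AG}. Learning a correction from the whole sample and applying it locally is the global-local principle of \cite{JT14,BFZ}. Our correction is a regularized Shanks transform \cite{Shanks} or, equivalently, a Christoffel function. Its analysis uses Chebyshev weights in the manner of Dolph \cite{Dolph}; see \cite{DT} for related ideas in the extrapolation of analytic functions. The lower bound borrows the Fourier truncation device of \cite{JR}, and the role of $Y/2$ as an identification threshold goes back to \cite{AJ12}.

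Our results are asymptotic. We do not determine the factors $n^{o(1)}$, and hence do not decide whether the jump-free CLT can hold exactly at the critical index. We do not treat microstructure noise or finite-sample tuning.

Section~\ref{S2} describes the model. Section~\ref{S3} constructs the estimator and states the upper bounds, and Section~\ref{S4} states the lower bounds. Appendix~\ref{AppA} proves the theorems, and Appendix~\ref{AppB} proves the supporting estimates.

\section{Setting and background}\label{S2}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, consider the It\^o semimartingale
\[
X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,\bar{\mathfrak m}(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mathfrak m(ds,dx),\qquad t\in[0,1].
\]
Here $W$ is a Brownian motion, $\mathfrak m$ is the jump measure of $X$, $\nu_s(dx)\,ds$ is its compensator, and $\bar{\mathfrak m}$ is the compensated measure. We put $c_t=\sigma_t^2$ and write $\nu_t=\nu^\Pi_t+\nu_t'$, where $\nu_t'$ may be signed and
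\begin{equation}\label{mix}
\nu_t^\Pi(dx)=\one_{\{0<|x|\le1\}}\Big(\int a_t^{\mathrm{sgn}(x)}(\alpha)\,|x|^{-1-\alpha}\,\Pi(d\alpha)\Big)dx .
\end{equation}
For a smooth bounded function $g$, a scale $v\in(0,1]$ and a signed L\'evy measure $\lambda$, let
\[
\|g\|_{k,v}:=\max_{0\le i\le k}v^i\|g^{(i)}\|_\infty,\qquad
\cJ[\lambda]g(y):=\int\big(g(y+x)-g(y)-g'(y)x\one_{\{|x|\le1\}}\big)\lambda(dx).
\]
For $0<r\le Y<2$ and $\Lambda\ge1$, we denote by $\cS(Y,r,\Lambda)$ the class of processes that satisfy the following conditions. All coefficients are progressively measurable, jointly with $\alpha$ in the case of $a^\pm$.

\begin{asu}\label{A1}\hfill
\begin{enumerate}
\item $|\mu_t|+c_t\le\Lambda$, and $\nu_t(\{|x|>v\})\le\Lambda v^{-Y}$ for all $v\in(0,1]$.
\item $\Pi$ is a nonrandom positive measure on $[0,Y]$ of mass at most one, possibly zero, and $0\le a_t^\pm(\alpha)\le\Lambda$.
\item There is a process $\mu'$ with $|\mu'_t|\le\Lambda$ such that, for all $v\in(0,1]$ and $g\in C_b^2$,
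\[
\big|\cJ[\nu_t']g(0)-\mu_t'g'(0)\big|\le\Lambda v^{-r}\|g\|_{2,v}.
\]
\item $\EE\big[|c_t-c_s|^2+\|a_t-a_s\|^2\big]\le\Lambda|t-s|$, where $\|a_t-a_s\|:=\max_\pm\|a_t^\pm-a_s^\pm\|_{L^\infty(\Pi)}$.
\item Almost surely, $\int_0^1\big(a_t^+(\alpha)+a_t^-(\alpha)\big)dt\ge1/\Lambda$ for $\Pi$-almost every $\alpha$.
\end{enumerate}
\end{asu}

\begin{remark}\label{remA}
Item 3 is a weak form of the usual activity bound. It holds whenever
\begin{equation}\label{TV}
\int(|x|^r\wedge1)\,|\nu_t'|(dx)\le\Lambda/3 .
\end{equation}
Indeed, take $\mu_t'=-\int_{|x|\le1}x\,\nu_t'(dx)$ if $r\le1$ and $\mu_t'=0$ if $r>1$. The resulting integrand is then at most $3v^{-r}\|g\|_{2,v}(|x|^r\wedge1)$. No time regularity is required of $\nu'$ or $\mu$. The classes increase with $Y$ and $r$. They allow leverage, asymmetric jumps, jumps in volatility, and common jumps of price and volatility. Item 5 is a normalization saying that $\Pi$ is comparable to the time-averaged mixing measure. It places no lower bound on the weights of $\Pi$ or on the distances between indices.
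\end{remark}

We observe $X_{t_0},\dots,X_{t_n}$, and we fix $\tau\in(0,1)$ and $\theta>0$.

\begin{asu}\label{A2}
The kernel $K$ is piecewise continuous, $\int K=1$, and $0\le K(x)\le C/(1+x^2)$.
\end{asu}

Suppose that $c$ and $K$ satisfy Assumptions 1 and 2 of \cite{BFZ}, so that in particular $c$ is an It\^o semimartingale with diffusion coefficient $\tilde\sigma$. Then, by \cite[Theorem 2.1]{FW} (see also \cite[Appendix C.1]{BFZ}),
\begin{equation}\label{clt}
n^{1/4}\big(\cont-c_\tau\big)\xrightarrow{st}\sqrt{V_\tau}\,Z,\qquad
V_\tau=\frac{2c_\tau^2}{\theta}\int K^2+\theta\tilde\sigma_\tau^2\int\bar K^2 .
\end{equation}
The convergence is stable in law, $Z$ is standard normal and independent of $\mathcal F$, and $\bar K(x)$ equals $\int_x^\infty K$ for $x\ge0$ and $\int_{-\infty}^xK$ for $x<0$.

We now introduce the statistics from which our estimator is built. The tuning sequences are
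\[
p:=3\vee\lceil\log\log n\rceil,\qquad\eta:=1/p,\qquad L:=\lceil n^\eta\rceil,\qquad\gamma:=n^{\sqrt\eta}.
\]
Note that $L$ and $\gamma$ are $n^{o(1)}$.

\emph{Thresholds.} Let $v_k:=e^{-\eta k}$ for $0\le k\le2N$, where $N$ is the largest integer with $v_{2N}\ge n^{-1/2+\eta}$. Let $\varphi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$, with $\|\varphi^{(k)}\|_\infty\le e^{Ck^2}$. The usual cutoffs built from $e^{-1/x}$ have this property. The truncated square is $f_v(x):=x^2\varphi(x/v)$.

\emph{Lags.} Let $l_0:=1$ and $l_j:=jL$ for $1\le j\le p$. The Lagrange weights $\omega_j:=\prod_{i\ne j}l_i/(l_i-l_j)$ satisfy
\begin{equation}\label{omega}
\sum_{j=0}^p\omega_jl_j^k=\one_{\{k=0\}}\quad(0\le k\le p),\qquad
\sum_{j=1}^p|\omega_j|=\sum_{j=1}^p\binom pj\frac1{jL-1}\le\frac{2^{p+1}}L .
\end{equation}

\emph{Windows.} Let $h_m:=2^mb_n$ for $0\le m\le\bar m$, where $\bar m$ is the first index with $h_{\bar m}\ge1$. For each $m$, let $(w_{i,m})_{0\le i\le n-l_p}$ be weights that sum to one. They are proportional to $K((t_i-\tau)/b_n)$ if $m=0$, and to $\one_{\{|t_i-\tau|\le h_m\}}$ if $m\ge1$. The last window thus covers the whole sample.

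With this notation, the truncated variations are
\begin{equation}\label{Chat}
\widehat C_m(v):=\sum_{i=0}^{n-l_p}w_{i,m}\sum_{j=0}^p\omega_j\frac{f_v(X_{t_{i+l_j}}-X_{t_i})}{l_j\Delta_n}.
\end{equation}

\medskip\noindent\textbf{Notation:} We write $\EE_t=\EE(\cdot\mid\mathcal F_t)$. Constants $C$ do not depend on $n$ or on the process within the class considered, and inequalities are asserted for all large $n$. We write $x_n\lesssim y_n$ if $x_n\le n^{C\eta}y_n$. Thus $e^{Cp^2}$ and all fixed powers of $\log n$, $N$ and $L$ are $\lesssim1$, whereas $x_n\lesssim1/\gamma$ implies $x_n\to0$ for $x_n\ge0$. We say that $Z_n=o_P(y_n)$ uniformly over a class if $\sup\PP(|Z_n|>\epsilon y_n)\to0$ for every $\epsilon>0$, the supremum being taken over that class.

\section{Main results}\label{SectMain}\label{S3}

The estimator has two inputs: an upper bound $\beta\in(1,2)$ for the activity index, and an upper bound $r\in(0,\beta]$ for the activity of the remainder. Assumption~\ref{A2} is in force throughout.

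Expansions of truncated moments normally contain a long series of terms, which come from interactions between the jumps and the diffusion and among the jumps themselves. Our first result shows that the combination of lags in \eqref{Chat} removes all of them at once. Let
\[
X^\circ_t:=\int_0^t(\mu_s+\mu_s')\,ds+X_t^c,\qquad
D_t(v):=\sum_{j=0}^p\omega_j\frac{f_v(X_{t+l_j\Delta_n}-X_t)-(X^\circ_{t+l_j\Delta_n}-X^\circ_t)^2}{l_j\Delta_n},
\]
and define the bias
\begin{equation}\label{bias}
A_t(v):=\int f_v\,d\nu_t^\Pi=\int v^{2-\alpha}C_\varphi(\alpha)\big(a_t^+(\alpha)+a_t^-(\alpha)\big)\Pi(d\alpha),\qquad
C_\varphi(\alpha):=\int_0^1x^{1-\alpha}\varphi(x)\,dx .
\end{equation}
Note that $1/8\le C_\varphi(\alpha)\le1/(2-\alpha)$. The following is proved in Appendix~\ref{Bprop}.

\begin{proposition}\label{prop}
Uniformly over $\cS(\beta,r,\Lambda)$, $t\le1-l_p\Delta_n$ and $v\in[n^{-1/2+\eta},1]$,
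\[
\EE\big|\EE_tD_t(v)-A_t(v)\big|\lesssim v^{2-\beta/2}+v^{2-r},\qquad
\EE\,D_t(v)^2\lesssim\Delta_n^{-1}v^{4-\beta}.
\]
\end{proposition}

Consequently, $\widehat C_m(v)$ is the sum of a term that does not depend on $v$, a positive mixture of the powers $v^{2-\alpha}$, and an error of size $\ee_{h_m}(v)$, where
\[
\ee_h(v):=h^{-1/2}v^{2-\beta/2}+v^{2-r}.
\]
It remains to extrapolate to $v=0$. For a function $F$ of the threshold and a vector $q\in\R^{N+1}$, which we call a filter, put
\[
F[q]:=\sum_{k,k'=0}^Nq_kq_{k'}F(v_{k+k'}),\qquad
R_h(q):=\sum_{k=0}^Nq_k^2\,\ee_h(v_{2k}),\qquad
Q(x):=\sum_{k=0}^Nq_kx^k .
\]
On the hyperplane $\mathcal Q:=\{q:Q(1)=1\}$, the map $F\mapsto F[q]$ preserves constants. It sends $v^{2-\alpha}$ to the square $Q(e^{-\eta(2-\alpha)})^2$. The filtered bias is therefore nonnegative, and it can be reduced by minimizing an observable quantity. We define
\begin{equation}\label{qhat}
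\hat q_m:=\operatorname*{arg\,min}_{q\in\mathcal Q}\Big\{h_m^{1/2}\,\widehat C_{\bar m}[q]+\gamma R_{h_m}(q)\Big\},\qquad0\le m\le\bar m,
\end{equation}
with $\hat q_m:=(0,\dots,0,1)$ if there is no unique minimizer. Computing $\hat q_m$ amounts to solving a linear system with a ridge-regularized Hankel matrix. Our estimator is
\begin{equation}\label{est}
\hat c_\tau:=\widehat C_0[\hat q_0]+\sum_{m=1}^{\bar m}\Big(\widehat C_m[\hat q_m]-\widehat C_m[\hat q_{m-1}]\Big).
\end{equation}

\begin{remark}
With three thresholds and no ridge,
\[
\min_{q\in\mathcal Q}F[q]=F(v_0)-\frac{(F(v_1)-F(v_0))^2}{F(v_2)-2F(v_1)+F(v_0)}
\]
whenever the denominator is positive. This is the debiasing step of \cite{JT14,BFZ}, so \eqref{qhat} is a stabilized version of that step to all orders. All filters are learned from the whole sample. The sum in \eqref{est} is needed because a filter that removes enough bias may be too noisy for the window $b_n$. The intensities move only by about $h^{1/2}$ within a window of length $h$, so each refinement of the filter can be applied on a longer window.
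\end{remark}

The next result bounds the error of $\hat c_\tau$ by that of the best filters for the unknown $\Pi$. Let
\[
B(q):=\int Q\big(e^{-\eta(2-\alpha)}\big)^2\,\Pi(d\alpha),\qquad
\Phi_h(q):=h^{1/2}B(q)+R_h(q),\qquad
\cE_n(\Pi):=\max_{0\le m\le\bar m}\ \min_{q\in\mathcal Q}\Phi_{h_m}(q).
\]

\begin{theorem}\label{oracle}
For every $\epsilon>0$,
\[
\sup_{\cS(\beta,r,\Lambda)}\PP\Big(\big|\hat c_\tau-\cont\big|>\gamma^3\cE_n(\Pi)+\epsilon n^{-1/4}\Big)\longrightarrow0 .
\]
Moreover, $\EE|\cont-c_\tau|\le Cn^{-1/4}$ on this class.
\end{theorem}

Bounding $\cE_n(\Pi)$ is a deterministic extremal problem for polynomials. It leads to our main upper bound, which is proved in Section~\ref{Amain}.

\begin{theorem}\label{main}
Let $\hat c_\tau$ be computed with inputs $1<\beta<2$ and $\beta/2\le r\le\beta$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] For every $Y\in[r,\beta]$, uniformly over $\cS(Y,r,\Lambda)$,
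\[
\hat c_\tau-\cont=o_P\big(n^{-1/4}\vee n^{-\rho(Y,r)/2+\epsilon}\big).
\]
\item[(b)] For every integer $M$, uniformly over the processes in $\cS(\beta,r,\Lambda)$ for which $\Pi$ has at most $M$ support points in $(r,\beta]$,
\[
\hat c_\tau-\cont=o_P\big(n^{-1/4}\vee n^{-(2-r)/2+\epsilon}\big).
\]
\end{enumerate}
In particular, if $\rho(Y,r)>1/2$ in case (a), or $r<3/2$ in case (b), then $\hat c_\tau-\cont=o_P(n^{-1/4})$. Whenever \eqref{clt} holds, we then have
\begin{equation}\label{clt2}
n^{1/4}(\hat c_\tau-c_\tau)\xrightarrow{st}\sqrt{V_\tau}\,Z .
\end{equation}
\end{theorem}

\begin{remark}
The estimator does not depend on $Y$, $M$, $\Pi$ or $\Lambda$. With $(\beta,r)=(15/8,15/16)$, the condition $\rho(Y,r)>1/2$ reads $Y<15/8$. For $15/16\le r<3/2$ it reads
\[
Y<r+\sqrt{(2-r)^2-1/4}.
\]
This boundary decreases from $15/8$ to $3/2$ as $r$ increases. For a remainder of finite variation it equals $1+\sqrt3/2\approx1.866$. Thus the range $Y<20/11\approx1.818$, previously available for one index, is exceeded even for a continuum of indices. The limit in \eqref{clt2} is the jump-free one, so the results of \cite{FW} on the choice of kernel and bandwidth apply unchanged.
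\end{remark}

We finally specialize to the model of \cite{BFZ}:
\begin{equation}\label{BFZmodel}
X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\chi_{s-}\,dJ_s+\int_0^t\!\!\int\delta(s,z)\,\mathfrak p(ds,dz).
\end{equation}
Under Assumption 1 of that paper, $c$ and $\chi$ are It\^o semimartingales with locally bounded coefficients, $\chi$ is continuous, and $\chi_\tau\ne0$ almost surely. The Poisson measure $\mathfrak p$ has intensity $ds\,\lambda(dz)$, and $\int(|\delta(s,z)|\wedge1)\lambda(dz)$ is locally bounded. The L\'evy process $J$ has L\'evy density $C_\pm\mathsf q(x)|x|^{-1-Y}$, where $C_\pm>0$, $\mathsf q$ is bounded, and $\int_{-1}^1|\mathsf q(x)-1|\,|x|^{-Y}dx<\infty$. Apart from \eqref{clt}, these are the only features of the model that we use.

\begin{corollary}\label{cor}
Let $\hat c_\tau$ be computed with $r=1$ and $\beta=\beta_n:=2-\eta^{1/4}$. In the model \eqref{BFZmodel}, under Assumptions 1 and 2 of \cite{BFZ}, the CLT \eqref{clt2} holds for every $Y\in(0,2)\setminus\{1\}$.
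\end{corollary}

\section{Minimax lower bounds}\label{S4}

We now show that the exponent in Theorem~\ref{main}(a) cannot be improved by any method. An estimator $\tilde c_n$ is any measurable function of $X_{t_0},\dots,X_{t_n}$.

\begin{theorem}\label{minimax}
Let $1<Y<2$ and $0<r\le Y$, let $\Lambda$ be large enough in terms of $(Y,r)$, and put $z_n:=n^{-1/4}\vee n^{-\rho(Y,r)/2}$. Then
\[
\liminf_{n\to\infty}\ \inf_{\tilde c_n}\ \sup_{\cS(Y,r,\Lambda)}\PP\big(|\tilde c_n-c_\tau|>z_n(\log n)^{-4}\big)\ge\frac12 .
\]
Conversely, the estimator \eqref{est} with inputs $(Y,\bar r)$ satisfies $\hat c_\tau-c_\tau=o_P(z_nn^\epsilon)$, uniformly over $\cS(Y,r,\Lambda)$, for every $\epsilon>0$.
\end{theorem}

A minimax bound leaves open the possibility of a CLT that holds for each process separately. The next result excludes it. Let $\PP_{c,\Xi}$ be the law of the L\'evy process with $\EE e^{iuX_t}=e^{-t\psi_{c,\Xi}(u)}$, where
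\begin{equation}\label{psi}
\psi_{c,\Xi}(u):=\frac{cu^2}2+\int|u|^\alpha\,\Xi(d\alpha).
\end{equation}
This is a Brownian motion plus a superposition of independent symmetric stable processes. Let $\Theta_Y$ be the set of pairs $(c,\Xi)$, where $c\in[1,2]$ and $\Xi$ is a finite positive measure on $[Y/2,Y]$. It is a complete metric space under $|c-c'|+\|\Xi-\Xi'\|_{TV}$.

\begin{theorem}\label{generic}
Let $15/8<Y<2$, and let $(\tilde c_n)$ be any sequence of estimators. For all $(c,\Xi)$ in a dense $G_\delta$ subset of $\Theta_Y$,
\[
\PP_{c,\Xi}\Big(|\tilde c_n-c|>n^{-\sqrt{1-Y/2}}(\log n)^{-4}\Big)>\frac13\qquad\text{for infinitely many }n.
\]
In particular, $n^{1/4}(\tilde c_n-c)$ is not tight under any of these laws.
\end{theorem}

\begin{remark}\label{sharp}
All processes used in the proof of Theorem~\ref{minimax} satisfy the classical condition \eqref{TV}. When $Y=r$, their measure $\Pi$ is zero or a point mass at $r$. Hence the exponent $(2-r)/2$ in Theorem~\ref{main}(b) is also sharp when $r>3/2$. With a bounded number of indices, the minimax exponent is therefore determined by the remainder alone, and $Y$ plays no role.
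\end{remark}

\appendix

\section{Main proofs}\label{AppA}

We begin with three lemmas, whose proofs are in Appendix~\ref{AppB}. Let $C_m^\circ$ be defined as in \eqref{Chat}, with $X$ replaced by $X^\circ$ and $f_v$ replaced by the square function. Then
\begin{equation}\label{decomp}
\widehat C_m(v)=C_m^\circ+\bar A_m(v)+E_m(v),
\end{equation}
where $\bar A_m:=\sum_iw_{i,m}A_{t_i}$ and $E_m:=\sum_iw_{i,m}(D_{t_i}-A_{t_i})$. The normalizing sums of the weights are at least $h_m/(C\Delta_n)$. Together with Assumption~\ref{A2}, this gives
\begin{equation}\label{weights}
\max_iw_{i,m}\le C\Delta_n/h_m,\qquad\sum_iw_{i,m}|t_i-\tau|^{1/2}\le Ch_m^{1/2},\qquad0\le m\le\bar m .
\end{equation}

\begin{lemma}\label{Lwin}
Uniformly over $\cS(\beta,r,\Lambda)$:
\begin{enumerate}
\item[(a)] $\EE|E_m(v_k)|\lesssim\ee_{h_m}(v_k)$ for all $m\le\bar m$ and $k\le2N$;
\item[(b)] $\EE|C_0^\circ-\cont|=o(n^{-1/4})$ and $\EE|\cont-c_\tau|\le Cn^{-1/4}$.
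\end{enumerate}
\end{lemma}

The other two lemmas are deterministic. They are the two sides of one extrapolation problem. For $Y/2\le\bar r\le Y<2$, put
\begin{equation}\label{kd}
\kappa:=2-\bar r,\qquad d:=Y-\bar r,\qquad\rho:=\sqrt{\kappa^2-d^2}=\rho(Y,\bar r).
\end{equation}
Define $\rho_\eta>0$ by $\cosh(\eta\rho_\eta/2)=\cosh(\eta\kappa/2)/\cosh(\eta d/2)$. A Taylor expansion shows that $\rho_\eta\to\rho$ as $\eta\to0$.

\begin{lemma}\label{Lcheb}
Let $0\le N'\le N$ be an integer, and put $\varepsilon:=4(N+2)e^{-\eta\rho_\eta N'}$. There is a real polynomial $P(x)=\sum_{k=0}^{N'}P_kx^k$ such that
\[
P(1)=1,\qquad|P_k|\le\varepsilon e^{\eta\kappa k},\qquad|P(x)|\le\varepsilon\quad\text{for }0\le x\le e^{-\eta(2-Y)} .
\]
\end{lemma}

\begin{lemma}\label{Lbessel}
There are a constant $C$ and a probability measure $\Xi_*$ on $[\bar r,Y]$, with atoms at $\bar r$ and $Y$, with the following property. For every $T\ge1$ there are a signed measure $\xi$ with $|\xi|\le C\,\Xi_*$ and a number $\delta\in[e^{-\rho T}/(2\rho),C]$ such that the function
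\[
\phi(u):=\int|u|^\alpha\,\xi(d\alpha)-\delta u^2
\]
satisfies $|\phi^{(i)}(u)|\le CT^2|u|^{\bar r-i}$ for $0<|u|\le e^T$ and $0\le i\le3$.
\end{lemma}

\subsection{Proof of Theorem \ref{oracle}}

Let $\Omega_n$ be the event on which the following hold:
\begin{enumerate}
\item[(i)] $|E_m(v_k)|\le\gamma\,\ee_{h_m}(v_k)/(4N+4)$ for all $m\le\bar m$ and $k\le2N$;
\item[(ii)] $\sum_iw_{i,m}\|a_{t_i}-a_\tau\|\le\gamma h_m^{1/2}$ for all $m\le\bar m$;
\item[(iii)] $\sum_iw_{i,\bar m}\big(a^+_{t_i}(\alpha)+a^-_{t_i}(\alpha)\big)\ge1/(2\Lambda)$ for $\Pi$-almost every $\alpha$.
\end{enumerate}
By Markov's inequality, Lemma~\ref{Lwin}(a), item 4 of Assumption~\ref{A1} and \eqref{weights}, the probability that (i) or (ii) fails is $\lesssim1/\gamma$. The sum in (iii) is a Riemann sum for the integral in item 5. The $L^\infty(\Pi)$ distance between the two has expectation at most $C(\sqrt{\Delta_n}+l_p\Delta_n)$. Hence $\PP(\Omega_n)\to1$ uniformly. This is the only place where item 5 is used. From now on we work on $\Omega_n$.

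\medskip\noindent\textbf{a)} We first derive bounds that hold for all filters at once. Since $v_{k+k'}=(v_{2k}v_{2k'})^{1/2}$, the Cauchy--Schwarz inequality gives $\ee_h(v_{k+k'})\le\ee_h(v_{2k})^{1/2}\ee_h(v_{2k'})^{1/2}$. By (i), for all $q\in\R^{N+1}$,
\begin{equation}\label{Eq}
|E_m[q]|\le\frac\gamma{4(N+1)}\Big(\sum_k|q_k|\,\ee_{h_m}(v_{2k})^{1/2}\Big)^2\le\frac\gamma4R_{h_m}(q).
\end{equation}
By \eqref{bias}, $A_t[q]=\int Q(e^{-\eta(2-\alpha)})^2C_\varphi(\alpha)(a_t^++a_t^-)(\alpha)\,\Pi(d\alpha)$. Thus (ii) and (iii) yield
\begin{equation}\label{Aq}
C^{-1}B(q)\le\bar A_{\bar m}[q]\le CB(q),\qquad0\le A_\tau[q]\le CB(q),\qquad|(\bar A_m-A_\tau)[q]|\le C\gamma h_m^{1/2}B(q).
\end{equation}

\medskip\noindent\textbf{b)} On $\mathcal Q$, the criterion in \eqref{qhat} is the constant $h_m^{1/2}C^\circ_{\bar m}$ plus the quadratic form
\[
\Psi_m(q):=h_m^{1/2}\bar A_{\bar m}[q]+h_m^{1/2}E_{\bar m}[q]+\gamma R_{h_m}(q).
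\]
We have $h_m\le h_{\bar m}<2$, and $R_h$ decreases in $h$. So \eqref{Eq} gives $h_m^{1/2}|E_{\bar m}[q]|\le\frac\gamma2R_{h_m}(q)$. With \eqref{Aq}, we obtain
\[
C^{-1}\Phi_{h_m}(q)\le\Psi_m(q)\le C\gamma\,\Phi_{h_m}(q),\qquad q\in\R^{N+1}.
\]
In particular $\Psi_m$ is positive definite, so the minimizer in \eqref{qhat} exists and is unique. It satisfies
\begin{equation}\label{nearopt}
\Phi_{h_m}(\hat q_m)\le C\Psi_m(\hat q_m)=C\min_{\mathcal Q}\Psi_m\le C\gamma\,\cE_n(\Pi).
\end{equation}

\medskip\noindent\textbf{c)} Put $T_m:=\bar A_m-A_\tau+E_m$, so that $\widehat C_m[q]=C_m^\circ+A_\tau[q]+T_m[q]$ on $\mathcal Q$. Insert this into \eqref{est}. The terms $C_m^\circ$ with $m\ge1$ cancel, and the terms $A_\tau[\cdot]$ telescope:
\[
\hat c_\tau-C_0^\circ=A_\tau[\hat q_{\bar m}]+\sum_{m=0}^{\bar m}T_m[\hat q_m]-\sum_{m=1}^{\bar m}T_m[\hat q_{m-1}].
\]
By \eqref{Eq} and \eqref{Aq}, $|T_m[q]|\le C\gamma\Phi_{h_m}(q)$. Also $\Phi_{h_m}\le\sqrt2\,\Phi_{h_{m-1}}$, and $A_\tau[q]\le C\Phi_{h_{\bar m}}(q)$ because $h_{\bar m}\ge1$. By \eqref{nearopt},
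\[
|\hat c_\tau-C_0^\circ|\le C(\bar m+1)\gamma^2\cE_n(\Pi)\le\gamma^3\cE_n(\Pi).
\]
Both assertions now follow from Lemma~\ref{Lwin}(b).\qed

\subsection{Proof of Theorem \ref{main}}\label{Amain}

Since $\gamma=n^{o(1)}$, Theorem~\ref{oracle} reduces the proof to bounding $\cE_n(\Pi)$.

\medskip\noindent\textbf{a)} Here $\bar r=r$, and we use the notation \eqref{kd}. Put $\kappa_0:=2-\beta/2$. Then $\kappa_0>1$, and $\kappa_0\ge\kappa$ because $r\ge\beta/2$. Put also $T:=2\eta N=(\frac12+o(1))\log n$.

Fix $h\in[b_n,2)$. Let $k_0$ be the smallest nonnegative integer such that $u:=2\eta k_0$ satisfies $e^{-\kappa_0u}\le h$. Then $h\le Ce^{-\kappa_0u}$. Since $\kappa_0>1$ and $h\ge\theta n^{-1/2}$, we have $k_0\le N$ for large $n$, uniformly in $h$.

Let $P$ and $\varepsilon$ be given by Lemma~\ref{Lcheb} with $N'=N-k_0$, so that $\varepsilon^2\lesssim e^{-\rho_\eta(T-u)}$. Take the filter with $Q(x)=x^{k_0}P(x)$. It belongs to $\mathcal Q$, and $B(q)\le\varepsilon^2$ because $\Pi$ is carried by $[0,Y]$. For $\kappa'\in\{\kappa,\kappa_0\}$,
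\[
\sum_kq_k^2v_{2k}^{\kappa'}=e^{-\kappa'u}\sum_kP_k^2e^{-2\eta\kappa'k}\le(N+1)\,\varepsilon^2e^{-\kappa'u}.
\]
It follows that
\begin{align*}
\Phi_h(q)&\lesssim e^{-\rho_\eta(T-u)}\big(h^{1/2}+h^{-1/2}e^{-\kappa_0u}+e^{-\kappa u}\big)\\
&\lesssim e^{-\rho_\eta(T-u)}\big(e^{-\kappa_0u/2}+e^{-\kappa u}\big)
\lesssim\exp\big(-T\min\{\rho_\eta,\kappa_0/2,\kappa\}\big).
\end{align*}
As $\rho_\eta\to\rho\le\kappa$, we conclude that $\cE_n(\Pi)\le n^{-\rho/2+o(1)}+n^{-\kappa_0/4+o(1)}$. This proves (a), since $\kappa_0>1$.

\medskip\noindent\textbf{b)} Let $\alpha_1,\dots,\alpha_{M'}$, with $M'\le M$, be the support points of $\Pi$ in $(r,\beta]$. Put $x_j:=e^{-\eta(2-\alpha_j)}$ and take
\[
Q(x)=x^{N-M'}\prod_{j=1}^{M'}\frac{x-x_j}{1-x_j}.
\]
Since $1-x_j\ge\eta/C$, we have $\sum_k|q_k|\le(Cp)^M\lesssim1$. Moreover $q_k=0$ for $k<N-M$, and $v_{2(N-M)}\lesssim n^{-1/2}$. Only the indices $\alpha\le r$ contribute to $B(q)$, so $B(q)\lesssim n^{-(2-r)/2}$. Similarly $R_h(q)\lesssim\ee_h(n^{-1/2})$. Using $h\ge b_n$, we get
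\begin{equation}\label{finite}
\cE_n(\Pi)\lesssim n^{-1/4-(2-\beta)/4}+n^{-(2-r)/2},
\end{equation}
which proves (b). The last assertions of the theorem follow by taking $\epsilon$ small.\qed

\subsection{Proof of Corollary \ref{cor}}

Fix $\beta_0\in(Y\vee1,2)$. By the standard localization \cite[Section 4.4.1]{JP}, we may assume that $\mu$, $c$, $\chi$ and $\int(|\delta(t,z)|\wedge1)\lambda(dz)$ are bounded, and that $\EE[|c_t-c_s|^2+|\chi_t-\chi_s|^2]\le C|t-s|$. We check items 1--4 in the definition of $\cS(\beta_0,1,\Lambda)$, for large $\Lambda$.

Write $X=X'+X''$, where $X''$ is the last term in \eqref{BFZmodel}. The spot L\'evy measure of $X'$ is the image of the L\'evy measure of $J$ under $x\mapsto\chi_tx$. If $Y<1$, take $\Pi=0$. If $Y>1$, let $\Pi$ be the unit mass at $Y$, and take
\[
a_t^\pm=C_\pm(\chi_t\vee0)^Y+C_\mp((-\chi_t)\vee0)^Y .
\]
These are Lipschitz functions of $\chi_t$ on bounded sets, which gives items 2 and 4. In both cases, the conditions on $\mathsf q$ show that the remainder of $X'$ satisfies \eqref{TV} with $r=1$.

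The processes $X'$ and $X''$ may jump together. Let $\bar\nu_t(dx,dz)\,dt$ be the compensator of the jumps of the pair $(X',X'')$. Replacing a jump $x$ by $x+z$ changes the integrand of $\cJ[\cdot]g(0)$ by at most
\[
Cv^{-1}\|g\|_{2,v}\big((|z|\wedge1)+\one_{\{|x|>1/2\}}\big),
\]
and the last factor has a bounded integral under $\bar\nu_t$. Hence $X$ satisfies item 3 with $r=1$, and for the same reason its drift is bounded. Item 1 follows from $\{|x+z|>v\}\subset\{|x|>v/2\}\cup\{|z|>v/2\}$.

For large $n$ we have $\beta_n\ge\beta_0$, so the function $\ee_h$ built with $\beta_n$ dominates the one built with $\beta_0$. Lemma~\ref{Lwin}(a) therefore holds with the former, and the proofs of Theorem~\ref{oracle} and of \eqref{finite} apply unchanged, with constants depending on $\beta_0$. Their conclusions hold on the event where the inequality of item 5 is true. If $Y>1$, the probability of this event tends to one as $\Lambda\to\infty$, because $\int_0^1|\chi_t|^Ydt>0$ by continuity of $\chi$. If $Y<1$, item 5 is vacuous. Finally,
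\[
\gamma^3\cE_n(\Pi)\le n^{3\sqrt\eta+C\eta}\big(n^{-1/4-\eta^{1/4}/4}+n^{-1/2}\big)=o(n^{-1/4}).
\]
So $\hat c_\tau-\cont=o_P(n^{-1/4})$, and \eqref{clt} gives the result.\qed

\subsection{Proof of Theorem \ref{minimax}}\label{Alow}

The upper bound follows from Theorems~\ref{oracle} and~\ref{main}(a), because $\cS(Y,r,\Lambda)\subset\cS(Y,\bar r,\Lambda)$.

Call two sequences of models \emph{indistinguishable} if the total variation distance between the laws of their $n$ increments tends to zero. For the lower bound it suffices to find two indistinguishable sequences in the class, both started at $0$, whose values of $c_\tau$ are nonrandom and differ by more than $2z_n(\log n)^{-4}$. The two error probabilities of any estimator then add up to at least $1-o(1)$.

If $\rho(Y,r)\ge1/2$, take no jumps and no drift, and compare $c_t\equiv1$ with
\[
c_t=1+(\log n)^{-1}\big((n^{-1/2}-|t-\tau|)\vee0\big)^{1/2}.
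\]
The increments are independent and Gaussian. At most $2\sqrt n+2$ of their variances differ, each by a relative amount of at most $n^{-1/4}/\log n$. The Kullback--Leibler divergence is thus $O((\log n)^{-2})$, while the values of $c_\tau$ differ by $n^{-1/4}/\log n$. This settles that case. From now on $\rho=\rho(Y,r)<1/2$.

\medskip\noindent\textbf{a) Three L\'evy processes.} Let $\Xi_*$ be as in Lemma~\ref{Lbessel}. Fix any $(c,\Xi)\in\Theta_Y$ such that $\Xi\ge a\,\Xi_*$ for some $a>0$. In parts a)--c), constants may depend on $(c,\Xi)$. Put
\[
u_n:=\sqrt n\log n,\qquad T:=\log(2u_n).
\]
Let $\xi$, $\delta$ and $\phi$ be given by Lemma~\ref{Lbessel}, and let $\tilde\phi(u):=\phi(u)\varphi(u/(2u_n))$. Consider the exponents
\[
\psi_0:=\psi_{c,\Xi},\qquad\psi_1:=\psi_0+T^{-3}\phi,\qquad\psi_2:=\psi_0+T^{-3}\tilde\phi .
\]
For large $n$, the measure $\Xi+T^{-3}\xi$ is positive. So $\psi_1$ is of the form \eqref{psi}, with variance $c-2T^{-3}\delta$. Since $\rho<1/2$,
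\begin{equation}\label{sep}
2T^{-3}\delta\ge\rho^{-1}T^{-3}(2\sqrt n\log n)^{-\rho}>2n^{-\rho/2}(\log n)^{-4}.
\end{equation}

To identify $\psi_2$, let $\tilde s(x):=-\frac1{2\pi}\int\tilde\phi(u)\cos(ux)\,du$. We claim that
\begin{equation}\label{stilde}
|\tilde s(x)|\le CT^2\big(u_n\wedge|x|^{-1}\big)^{1+\bar r}.
\end{equation}
The function $\tilde\phi$ vanishes outside $[-2u_n,2u_n]$ and satisfies the derivative bounds of Lemma~\ref{Lbessel} for all $u\ne0$. This gives the bound $CT^2u_n^{1+\bar r}$. For $x\ne0$, split $\tilde\phi(u)$ into $\tilde\phi(u)\varphi(ux)$ and $\tilde\phi(u)(1-\varphi(ux))$. The first part has $L^1$ norm at most $CT^2|x|^{-1-\bar r}$. For the second, three integrations by parts give the bound
\[
CT^2|x|^{-3}\int_{|u|\ge1/(2|x|)}|u|^{\bar r-3}du\le CT^2|x|^{-1-\bar r}.
\]
This proves \eqref{stilde}. In particular $\tilde s$ is integrable. Fourier inversion and $\tilde\phi(0)=0$ give
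\[
\tilde\phi(u)=\int(1-\cos ux)\,\tilde s(x)\,dx .
\]

The L\'evy density of $\psi_0$ is $s_0(x)=\int\varsigma_\alpha|x|^{-1-\alpha}\Xi(d\alpha)$, where $\varsigma_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$ is bounded above and away from zero on $[Y/2,Y]$. The two atoms of $\Xi_*$ give
\begin{equation}\label{s0}
s_0(x)\ge C^{-1}\big(|x|^{-1-\bar r}+|x|^{-1-Y}\big).
\end{equation}
Hence $|T^{-3}\tilde s|\le s_0/2$ for large $n$. So $\psi_2$ is the exponent of a symmetric L\'evy process with variance $c$ and L\'evy density $s_2:=s_0+T^{-3}\tilde s$.

\medskip\noindent\textbf{b) The models $\psi_1$ and $\psi_2$ are indistinguishable.} The function $F:=e^{-\Delta_n\psi_1}-e^{-\Delta_n\psi_2}$ is $C^1$ and vanishes on $[-u_n,u_n]$. For $|u|\ge u_n$ and $j=1,2$, we have $\psi_j(u)\ge u^2/4$ and $|\psi_j'(u)|\le C|u|$. Since $\Delta_nu_n^2=(\log n)^2$, the norms $\|F\|_{L^2(\R)}$ and $\|F'\|_{L^2(\R)}$ decay faster than any power of $n$.

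Let $f$ be the difference of the two densities of a single increment. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int|f|\le C\Big(\int(1+x^2)f(x)^2dx\Big)^{1/2}\le C\big(\|F\|_{L^2(\R)}+\|F'\|_{L^2(\R)}\big).
\]
The total variation distance for $n$ independent increments is at most $n\int|f|$, which tends to zero.

\medskip\noindent\textbf{c) If $\bar r=Y/2$, the models $\psi_0$ and $\psi_2$ are indistinguishable.} Both processes are obtained by the same measurable map from a Brownian motion and an independent Poisson measure on $[0,1]\times\R$. Indeed, the variances agree, and by symmetry the jump part is the limit of the uncompensated sums of the jumps larger than $1/k$ in absolute value.

The Hellinger affinity of the two Poisson laws is $\exp(-\frac12\int(\sqrt{s_0}-\sqrt{s_2})^2)$. So their squared total variation distance is at most $\int(\sqrt{s_0}-\sqrt{s_2})^2\le T^{-6}\int\tilde s^2/s_0$. By \eqref{stilde}, \eqref{s0} and $2\bar r=Y$, this is at most
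\[
CT^{-2}\Big(\int_0^{1/u_n}u_n^{2+Y}x^{1+Y}dx+\int_{1/u_n}^1\frac{dx}x+\int_1^\infty x^{-1-\bar r}dx\Big)\le\frac CT\longrightarrow0 .
\]

\medskip\noindent\textbf{d) Conclusion.} Take $(c,\Xi)=(2,\Xi_*)$. A process \eqref{psi} with variance at most $2$ and a mixing measure $\Xi'$ on $[Y/2,Y]$ of mass $\|\Xi'\|\in[1/2,2]$ belongs to $\cS(Y,r,\Lambda)$ for large $\Lambda$. To see this, take $\Pi=\Xi'/\|\Xi'\|$ and $a^\pm(\alpha)=\|\Xi'\|\varsigma_\alpha$, and let $\nu'$ consist of the jumps larger than $1$. This covers $\psi_0$ and $\psi_1$.

If $r\le Y/2$, we use the pair $(\psi_0,\psi_1)$, which is indistinguishable by b) and c).

If $r>Y/2$, then $\bar r=r$, and \eqref{stilde} gives
\[
T^{-3}\int(|x|^r\wedge1)|\tilde s(x)|\,dx\le CT^{-1}(1+\log u_n)\le C .
\]
So $T^{-3}\tilde s$ can be placed in the remainder, by Remark~\ref{remA}. As also $s_2\le2s_0$, the model $\psi_2$ belongs to the class. We use the pair $(\psi_2,\psi_1)$, which is indistinguishable by b).

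In both cases the required separation is \eqref{sep}.\qed

\subsection{Proof of Theorem \ref{generic}}

Take $\bar r=Y/2$, so that $\rho/2=\sqrt{1-Y/2}<1/4$. Put $y_n:=n^{-\rho/2}(\log n)^{-4}$ and
\[
\Theta^k:=\big\{(c,\Xi)\in\Theta_Y:\ \PP_{c,\Xi}(|\tilde c_n-c|>y_n)\le1/3\text{ for all }n\ge k\big\}.
\]
By Baire's theorem, it suffices to show that each $\Theta^k$ is closed and has empty interior.

Let $(c_j,\Xi_j)\in\Theta^k$ converge to $(c,\Xi)$, and fix $n\ge k$. The characteristic functions of one increment converge in $L^1(\R)$, by dominated convergence. So the densities converge pointwise, and by Scheff\'e's lemma the laws of the sample converge in total variation. With Fatou's lemma, this gives
\[
\PP_{c,\Xi}(|\tilde c_n-c|>y_n)\le\liminf_j\PP_{c,\Xi}(|\tilde c_n-c_j|>y_n)=\liminf_j\PP_{c_j,\Xi_j}(|\tilde c_n-c_j|>y_n)\le\frac13 .
\]
Thus $\Theta^k$ is closed.

Suppose that $\Theta^k$ contains an open ball. The ball contains a point $(c,\Xi)$ with $c>1$ and $\Xi\ge a\,\Xi_*$ for some $a>0$. For large $n$ it also contains the perturbed point $(c-2T^{-3}\delta,\ \Xi+T^{-3}\xi)$ of Section~\ref{Alow}. By parts b) and c) of that section and \eqref{sep}, the error probabilities at these two points add up to at least $1-o(1)$. This contradicts the bound $2/3$ implied by the definition of $\Theta^k$.\qed

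\section{Additional technical proofs}\label{AppB}

\subsection{Proof of Proposition \ref{prop}}\label{Bprop}

Fix $t$ and $v$, and put $\bar s:=l_p\Delta_n$. Then
\begin{equation}\label{sv}
\bar s\lesssim\Delta_n,\qquad\bar s/v^2\le2p\,n^{-\eta}\le1 .
\end{equation}
For $s\le\bar s$, write $U_s:=X_{t+s}-X_t$ and $U_s^\circ:=X^\circ_{t+s}-X^\circ_t$. Put $\mu^\circ:=\mu+\mu'$ and $f_\infty(x):=x^2$.

\medskip\noindent\textbf{a) Moment bounds.} Item 1 of Assumption~\ref{A1} and $1<\beta<2$ give
\[
\nu_u(\{|x|>v\})\le Cv^{-\beta},\qquad\int_{|x|\le v}x^2\,\nu_u(dx)\le Cv^{2-\beta},\qquad\int_{v<|x|\le1}|x|\,\nu_u(dx)\le Cv^{1-\beta}.
\]
The difference $U_s-U_s^\circ$ is a sum of three terms. The first is the compensated sum of the jumps of size at most $v$, whose second moment is at most $C\bar sv^{2-\beta}$. The second is a drift bounded by $C\bar sv^{1-\beta}$. The third is the sum of the larger jumps, which vanishes except with probability at most $C\bar sv^{-\beta}$. Since $\bar sv^{-\beta}\le1$, the variable $Z_s:=(|U_s-U_s^\circ|/v)\wedge1$ satisfies $\EE Z_s^2\le C\bar sv^{-\beta}$.

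Let $G:=\{|U_s^\circ|\le v/4\}$. By the exponential inequality for continuous martingales and \eqref{sv}, $\PP(G^c)\le2\exp(-n^\eta/(Cp))$. This is smaller than any power of $n$. On $G$ we have $f_\infty^{(i)}(U_s^\circ)=f_v^{(i)}(U_s^\circ)$, and therefore
\[
|f_v^{(i)}(U_s)-f_\infty^{(i)}(U_s^\circ)|\le Cv^{2-i}Z_s,\qquad i=0,1,2.
\]
Also, on $G$, the inequality $|U_s|>v/2$ implies $Z_s\ge1/4$. The contribution of $G^c$ is negligible by the Cauchy--Schwarz inequality, since $U_s^\circ$ has bounded moments. Hence, for $i=0,1,2$,
\begin{equation}\label{L2}
\big\|f_v^{(i)}(U_s)-f_\infty^{(i)}(U_s^\circ)\big\|_{L^2}\le Cv^{2-i}(\bar sv^{-\beta})^{1/2},\qquad\PP(|U_s|>v/2)\le C\bar sv^{-\beta}.
\end{equation}
By \eqref{omega}, $\sum_j|\omega_j|\le2$. So the case $i=0$ gives $\EE D_t(v)^2\le C\Delta_n^{-2}\bar sv^{4-\beta}$, which is the second assertion. Below we use \eqref{L2} together with $(\bar sv^{-\beta})^{1/2}\le v^{1-\beta/2}$.

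\medskip\noindent\textbf{b) The frozen generator.} Put $\cJ_u:=\cJ[\nu_u^\Pi]$ and $\mathcal R_ug:=\cJ[\nu_u']g-\mu_u'g'$. The generator of $X$ at time $u$, and its frozen principal part, are
\[
\mathcal G_ug=\mu_u^\circ g'+\frac{c_u}2g''+\cJ_ug+\mathcal R_ug,\qquad\cA g:=\frac{c_t}2g''+\cJ_tg .
\]
For $|x|\le1$, the integrand of $\cJ[\cdot]g$ is at most $3\|g\|_{2,v}\min\{x^2/v^2,|x|/v\}$. The density of $\nu_u^\Pi$ is at most $\Lambda|x|^{-1-\beta}$. Moreover $\cJ_u$ commutes with differentiation, and item 3 applies to every translate of $g$. Therefore, with $C$ independent of $k$,
\begin{equation}\label{ops}
\begin{gathered}
\|\cJ_ug\|_{k,v}\le Cv^{-\beta}\|g\|_{k+2,v},\qquad\|\mathcal R_ug\|_\infty\le Cv^{-r}\|g\|_{2,v},\\
\|(\cJ_u-\cJ_t)g\|_\infty\le Cv^{-\beta}\|a_u-a_t\|\,\|g\|_{2,v}.
\end{gathered}
\end{equation}

Let $g_k:=\cA^kf_v$ for $0\le k\le p+2$. These functions are $\mathcal F_t$-measurable. The condition on $\varphi$ gives $\|f_v\|_{2p+6,v}\le e^{Cp^2}v^2\lesssim v^2$. Expand $\cA^k$ into $2^k$ products. All but one of them contain a factor $\cJ_t$, so \eqref{ops} yields
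\begin{equation}\label{gk}
\|g_k\|_{2,v}\lesssim v^{2-2k},\qquad\big\|g_k-(c_t/2)^kf_v^{(2k)}\big\|_{2,v}\lesssim v^{2-2k}\,v^{2-\beta}.
\end{equation}
The derivatives of $f_v$ of order three or more vanish on $[-v/2,v/2]$. Combining this with \eqref{L2} and \eqref{gk}, we get
\begin{equation}\label{gkU}
\big\|g_k^{(i)}(U_s)\big\|_{L^2}\lesssim v^{2-2k-i}\,v^{1-\beta/2},\qquad k\ge1,\quad i=1,2.
\end{equation}

\medskip\noindent\textbf{c) Expansion in time.} Put $e_k(u):=\EE_t[(\mathcal G_{t+u}-\cA)g_k(U_u)]$. It\^o's formula, applied conditionally on $\mathcal F_t$, gives
\[
\EE_tg_k(U_s)=g_k(0)+\int_0^s\big(\EE_tg_{k+1}(U_u)+e_k(u)\big)du .
\]
We iterate this identity and use $g_0(0)=0$:
\begin{equation}\label{taylor}
\EE_tf_v(U_s)=\sum_{k=1}^{p+1}\frac{s^k}{k!}g_k(0)+\sum_{k=0}^{p+1}\int_0^s\frac{(s-u)^k}{k!}e_k(u)\,du+\int_0^s\frac{(s-u)^{p+1}}{(p+1)!}\EE_tg_{p+2}(U_u)\,du .
\end{equation}
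Likewise,
\begin{equation}\label{itoc}
\EE_t(U_s^\circ)^2=sc_t+\int_0^se^\circ(u)\,du,\qquad e^\circ(u):=\EE_t\big[2\mu^\circ_{t+u}U_u^\circ+c_{t+u}-c_t\big].
\end{equation}
Subtract \eqref{itoc} from \eqref{taylor}, take $s=l_j\Delta_n$, multiply by $\omega_j/s$, and sum over $j$. By \eqref{omega}, the polynomial terms reduce to $g_1(0)-c_t=A_t(v)$. Hence
\begin{equation}\label{three}
\EE|\EE_tD_t(v)-A_t(v)|\lesssim\sup_{u\le\bar s}\EE|e_0(u)-e^\circ(u)|+\sum_{k=1}^{p+1}\bar s^k\sup_{u\le\bar s}\EE|e_k(u)|+\bar s^{p+1}\,\EE\|g_{p+2}\|_\infty .
\end{equation}

The difference $e_0(u)-e^\circ(u)$ is the conditional expectation of
\[
\mu^\circ_{t+u}\big(f_v'(U_u)-2U_u^\circ\big)+\tfrac12(c_{t+u}-c_t)\big(f_v''(U_u)-2\big)+(\cJ_{t+u}-\cJ_t)f_v(U_u)+\mathcal R_{t+u}f_v(U_u).
\]
We use \eqref{L2}, \eqref{ops}, item 4 and the Cauchy--Schwarz inequality. The four terms have $L^1$ norms bounded by constant multiples of
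\[
v^{2-\beta/2},\qquad\bar s^{1/2}v^{1-\beta/2},\qquad\bar s^{1/2}v^{2-\beta},\qquad v^{2-r},
\]
respectively. Since $\bar s^{1/2}\le v\le1$, their sum is at most $C(v^{2-\beta/2}+v^{2-r})$.

For $k\ge1$, $e_k(u)$ is the conditional expectation of
\[
\mu^\circ_{t+u}g_k'(U_u)+\tfrac12(c_{t+u}-c_t)g_k''(U_u)+(\cJ_{t+u}-\cJ_t)g_k(U_u)+\mathcal R_{t+u}g_k(U_u).
\]
The same computation, now based on \eqref{gk} and \eqref{gkU}, gives $\EE|e_k(u)|\lesssim v^{-2k}(v^{2-\beta/2}+v^{2-r})$. The factor $v^{-2k}$ is absorbed by $\bar s^k$.

Finally, by \eqref{gk}, \eqref{sv} and $\eta p=1$, the last term in \eqref{three} is
\[
\lesssim(\bar s/v^2)^{p+1}\le(2p)^{p+1}n^{-1}\lesssim v^2 .
\]
This proves the first assertion.\qed

\subsection{Proof of Lemma \ref{Lwin}}

Suppose that $\zeta_i$ is $\mathcal F_{t_{i+l}}$-measurable. Then the variables $\zeta_i-\EE_{t_i}\zeta_i$ are orthogonal whenever their indices differ by at least $l$. By \eqref{weights},
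\begin{equation}\label{orth}
\EE\Big(\sum_iw_{i,m}(\zeta_i-\EE_{t_i}\zeta_i)\Big)^2\le2l\sum_iw_{i,m}^2\,\EE\zeta_i^2\le\frac{Cl\Delta_n}{h_m}\max_i\EE\zeta_i^2 .
\end{equation}
Part (a) follows by taking $\zeta_i=D_{t_i}(v_k)$ and $l=l_p\lesssim1$, and using both bounds of Proposition~\ref{prop} and $h_m<2$.

For (b), take $\zeta_i=(X^\circ_{t_{i+l_j}}-X^\circ_{t_i})^2/(l_j\Delta_n)$ and put $S_j:=\sum_iw_{i,0}\zeta_i$. We have $\EE\zeta_i^2\le C$. By \eqref{itoc}, $\EE|\EE_{t_i}\zeta_i-c_{t_i}|\le C(l_j\Delta_n)^{1/2}$. With \eqref{orth}, \eqref{weights} and item 4, this gives
\[
\EE|S_j-c_\tau|\le C\big((l_j\Delta_n/b_n)^{1/2}+(l_j\Delta_n)^{1/2}+b_n^{1/2}\big)\le C\,l_j^{1/2}n^{-1/4}.
\]
Since $\sum_j\omega_j=1$, we have $C_0^\circ-S_0=\sum_{j\ge1}\omega_j(S_j-S_0)$. By \eqref{omega},
\[
\EE|C_0^\circ-S_0|\le C\,2^pL^{-1}(pL)^{1/2}n^{-1/4}=o(n^{-1/4}).
\]
The statistic $S_0$ differs from $\cont$ in two ways. It uses $X^\circ$ in place of $X^c$, which costs $O(\Delta_n^{1/2})$ in $L^1$. It also omits the last $l_p-1$ increments, which changes the weights by $O(l_p\Delta_n/b_n)$ in total. So $\EE|S_0-\cont|\lesssim n^{-1/2}$, and both claims in (b) follow.\qed

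\subsection{Proof of Lemma \ref{Lcheb}}

If $\varepsilon\ge1$, take $P\equiv1$. Otherwise, let $\mathsf T_{2N'}$ be the Chebyshev polynomial of degree $2N'$, and put
\[
F(z):=\mathsf T_{2N'}\Big(\frac{\cosh(z/2)}{\cosh(\eta d/2)}\Big).
\]
As $\mathsf T_{2N'}$ is even, $F$ is a polynomial of degree $N'$ in $\cosh z$. So $F(z)=S(e^z)+S(e^{-z})$ for a real polynomial $S$ of degree $N'$.

For $z\in i\R$ and for $z\in[0,\eta d]$, the argument of $\mathsf T_{2N'}$ lies in $[-1,1]$, so $|F(z)|\le1$. The bound on $i\R$ shows, by Fourier's formula, that the coefficients of $S$ are at most $1$ in absolute value. Hence $|S|\le N+1$ on $[0,1]$. The bound on $[0,\eta d]$ then gives $|S|\le N+2$ on $[0,e^{\eta d}]$.

On the other hand, $F(\eta\kappa)=\cosh(\eta\rho_\eta N')$ by the definition of $\rho_\eta$. Since $\varepsilon<1$,
\[
S(e^{\eta\kappa})\ge\tfrac12e^{\eta\rho_\eta N'}-(N+1)\ge\tfrac14e^{\eta\rho_\eta N'}=(N+2)/\varepsilon .
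\]
The polynomial $P(x):=S(e^{\eta\kappa}x)/S(e^{\eta\kappa})$ has the required properties, because $\kappa-(2-Y)=d$.\qed

\subsection{Proof of Lemma \ref{Lbessel}}

Let $I_0$ and $J_k$ denote the usual Bessel functions, and put
\[
G(t):=\frac1\pi\int_0^\pi e^{dt\cos\vartheta}\cos(dT\sin\vartheta)\,d\vartheta .
\]
The mean of $e^{x\cos\vartheta+y\sin\vartheta}$ over the circle is $I_0(\sqrt{x^2+y^2})$, for all complex $x$ and $y$. Taking $x=dt$ and $y=idT$, we find
\[
G(t)=J_0\big(d\sqrt{T^2-t^2}\big)\quad(|t|\le T),\qquad G(t)=I_0\big(d\sqrt{t^2-T^2}\big)\quad(t\ge T).
\]
Thus $G$ is bounded up to time $T$ and, if $d>0$, grows exponentially afterwards. We use two classical facts \cite[Sections 9.1 and 29.3]{AS}.

First, the $k$th derivative of $y\mapsto J_0(\sqrt y)$ is $(-1/2)^ky^{-k/2}J_k(\sqrt y)$, which is bounded on $[0,\infty)$. Hence $|G^{(i)}|\le CT^2$ on $[0,T]$ for $i\le2$.

Second, for $\kappa>d$,
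\begin{equation}\label{laplace}
\int_T^\infty e^{-\kappa t}I_0\big(d\sqrt{t^2-T^2}\big)dt=\frac{e^{-T\sqrt{\kappa^2-d^2}}}{\sqrt{\kappa^2-d^2}}=\frac{e^{-\rho T}}\rho .
\end{equation}

Write $G=G_++G_-$, where $G_+$ is the contribution of $\vartheta\in[0,\pi/2]$. Since $d<1$, the function $G_+$ and all its derivatives are bounded by $1/2$ on $(-\infty,0]$. The same holds for $G_-$ on $[0,\infty)$. Therefore
\begin{equation}\label{Gplus}
|G_+^{(i)}(t)|\le CT^2,\qquad t\le T,\quad i\le2 .
\end{equation}
Put $\delta:=\int_T^\infty e^{-\kappa t}G_+(t)\,dt$. By \eqref{laplace} and $\rho\le\kappa$,
\[
\Big|\delta-\frac{e^{-\rho T}}\rho\Big|\le\frac{e^{-\kappa T}}{2\kappa}\le\frac{e^{-\rho T}}{2\rho},
\]
so $\delta$ lies in the stated range.

Next, let $H(t):=\int_t^Te^{\kappa(t-s)}G_+(s)\,ds$ for $t\in\R$. By \eqref{Gplus} and the identity $H'=\kappa H-G_+$,
\begin{equation}\label{Hb}
|H^{(i)}(t)|\le CT^2,\qquad t\le T,\quad i\le3 .
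\end{equation}
Put $\alpha(\vartheta):=\bar r+d\cos\vartheta$, so that $\kappa-d\cos\vartheta=2-\alpha(\vartheta)\ge2-Y$. Write $\int_t^T=\int_t^\infty-\int_T^\infty$ in the definition of $H$, and apply Fubini's theorem. For $u\ne0$, this gives
\begin{equation}\label{phiH}
|u|^{\bar r}H(\log|u|)=\frac1\pi\int_0^{\pi/2}|u|^{\alpha(\vartheta)}\frac{\cos(dT\sin\vartheta)}{2-\alpha(\vartheta)}\,d\vartheta-\delta u^2 .
\end{equation}

Let $\xi$ be the image, under $\alpha(\cdot)$, of the signed measure on $[0,\pi/2]$ with density $\cos(dT\sin\vartheta)/(\pi(2-\alpha(\vartheta)))$. Let $\Xi_*$ be the image of the measure on $[0,\pi/2]$ with density $1/\pi$, plus point masses $1/4$ at $\bar r$ and at $Y$. Then $\Xi_*$ is a probability measure on $[\bar r,Y]$ that does not depend on $T$, and $|\xi|\le\Xi_*/(2-Y)$. By \eqref{phiH}, $\phi(u)=|u|^{\bar r}H(\log|u|)$, and the derivative bounds follow from \eqref{Hb}.\qed

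\begin{thebibliography}{99}

\bibitem{AS} Abramowitz, M. and Stegun, I. A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.

\bibitem{AJ09} A\"it-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} \textbf{37}.

\bibitem{AJ12} A\"it-Sahalia, Y. and Jacod, J. (2012). Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.} \textbf{40}.

\bibitem{AG} Amorino, C. and Gloter, A. (2020). Unbiased truncated quadratic variation for volatility estimation in jump diffusion processes. \emph{Stochastic Process. Appl.} \textbf{130}.

\bibitem{BFH} Boniece, B. C., Figueroa-L\'opez, J. E. and Han, Y. (2024). Efficient integrated volatility estimation in the presence of infinite variation jumps via debiased truncated realized variations. \emph{Stochastic Process. Appl.} \textbf{176}.

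\bibitem{BFZ} Boniece, B. C., Figueroa-L\'opez, J. E. and Zhou, T. (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.

\bibitem{Bull} Bull, A. D. (2016). Near-optimal estimation of jump activity in semimartingales. \emph{Ann. Statist.} \textbf{44}, 58--86.

\bibitem{DT} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} \textbf{19}.

\bibitem{Dolph} Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE} \textbf{34}.

\bibitem{FW} Figueroa-L\'opez, J. E. and Wu, B. (2024). Kernel estimation of spot volatility with microstructure noise using pre-averaging. \emph{Econometric Theory} \textbf{40}.

\bibitem{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

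\bibitem{JR} Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} \textbf{42}, 1131--1144.

\bibitem{JT14} Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. \emph{Ann. Statist.} \textbf{42}, 1029--1069.

\bibitem{JT16} Jacod, J. and Todorov, V. (2016). Efficient estimation of integrated volatility in presence of infinite variation jumps with multiple activity indices. In \emph{The Fascination of Probability, Statistics and their Applications}. Springer.

\bibitem{LLL} Liu, Q., Liu, Y. and Liu, Z. (2018). Estimating spot volatility in the presence of infinite variation jumps. \emph{Stochastic Process. Appl.} \textbf{128}.

\bibitem{LL} Liu, Q. and Liu, Z. (2022). Estimating spot volatility under infinite variation jumps with dependent market microstructure noise. arXiv:2205.15738.

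\bibitem{YLiu} Liu, Yi (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

\bibitem{Mancini} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} \textbf{36}.

\bibitem{Mies} Mies, F. (2020). Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.} \textbf{14}.

\bibitem{Shanks} Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. \emph{J. Math. and Phys.} \textbf{34}.

\end{thebibliography}
\end{document}
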